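# Overall Horizontal Reservations in India: Tight Limits on Improving 2SMH-DA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sönmez and Yenmez show that the 2SMH-DA mechanism implements India's reservation mandates when horizontal guarantees are divided in advance among vertical categories. Indian law also permits *overall* guarantees, counted over a whole institution. The mandates can then be inconsistent, and I ask how far a guarantee must be enlarged to reconcile them. Assume that each institution's guarantees fit within its open category, and consider an institution with $Q$ vertically reserved positions in $K$ categories. An enlargement of at most $K$ always suffices, and 2SMH-DA, suitably configured, needs at most $Q$. In the worst case, even with one protected trait, no bound below $K$ is feasible and no strategy-proof mechanism attains a bound below $Q$. Attaining any bound from $K$ to $Q-1$ is PPAD-complete.

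## 1. Introduction

In *Anil Kumar Gupta v. State of U.P. (1995)*, the Supreme Court of India described two ways to combine the country's affirmative action policies. Under *vertical reservations* (VR), an institution sets positions aside for disjoint categories, such as the Scheduled Castes, and leaves the rest open to all. Under *horizontal reservations* (HR), it guarantees a minimum number of positions to individuals with a trait, such as women or persons with disabilities. A guarantee is *compartmentalized* if it is divided in advance among the open and VR-protected categories. It is *overall* if every beneficiary hired by the institution counts toward one total.

The Court recommended compartments without requiring them, and overall guarantees remain in use. The disability reservation in *Rekha Sharma v. Rajasthan High Court (2024)* is an example.

Sönmez and Yenmez (2024) solve the compartmentalized problem for markets with many institutions. They express the mandates of *Saurav Yadav v. State of U.P. (2020)* as five axioms, and prove that 2SMH-DA, a deferred acceptance mechanism, is the only strategy-proof way to satisfy them. This paper determines how much of that solution can be carried over to overall guarantees.

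### 1.1. Measuring Departures from the Mandates

With overall guarantees, the five axioms may be inconsistent. A man who is displaced to meet a guarantee for women takes a position elsewhere. The woman he displaces there may join his first choice in a VR-protected position, which removes the reason for displacing him.

I therefore call an assignment *$e$-compliant* if it satisfies all five axioms after each positive guarantee is raised by at most $e$ positions. No capacity and no vertical reservation is changed. For a single guarantee of $h$ positions for women, this has a simple meaning. No woman is turned away while fewer than $h$ women are hired, and the guarantee never overrides merit when more than $h+e$ are hired. I refer to $e$ as the *excess*.

### 1.2. Two Thresholds

Assume that each institution's guarantees sum to at most its number of open positions. Fix a seat matrix with one positive guarantee and with $Q$ VR-protected positions in $K\geq 1$ categories. Consider the markets in which every institution either has this seat matrix or has no reservations. Theorems 1–4 classify every value of the excess in these markets.

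| Excess | Always attainable? | By a strategy-proof mechanism? | Computation |
|---|---|---|---|
| $e<K$ | No | No | A solution may not exist |
| $K\le e<Q$ | Yes | No | PPAD-complete |
| $e\ge Q$ | Yes | Yes, by 2SMH-DA | Polynomial time |

The existence result and the bound for 2SMH-DA also hold with different seat matrices across institutions and any number of overlapping traits. The negative results hold even if all institutions use one merit list.

The thresholds can be far apart. The central government reserves 15, 7.5, 27 and 10 percent of positions for four categories. An institution with 200 positions thus has $K=4$ and $Q=119$.

The bound $Q$ comes from running 2SMH-DA with the entire guarantee in the open category. This rule ignores every beneficiary who holds a VR-protected position, so one might expect it to be easy to improve. In the worst case, however, no strategy-proof mechanism improves its bound by even one position. Neither does any polynomial-time algorithm, unless all problems in PPAD, including the computation of Nash equilibria, can be solved in polynomial time.

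### 1.3. Organization of the Rest of the Paper

Section 2 sets up the model. Section 3 finds the threshold for existence. Section 4 finds the threshold for incentives and computation, and then discusses earlier work. Section 5 concludes. The proofs are in the appendices.

## 2. Model

There are a set $\mathcal I$ of $N$ individuals and a finite set $\mathcal J$ of institutions, called *jobs*. Individual $i$ has a strict preference $\succ_i$ over $\mathcal J\cup\{\emptyset\}$. Her *list* consists of the jobs she prefers to $\emptyset$, in order. Job $j$ ranks individuals by a bijection $\sigma_j:\mathcal I\to\{1,\dots,N\}$, where larger values mean higher merit. There is a *single merit list* if $\sigma_j$ does not depend on $j$.

### 2.1. VR Policy

Each individual belongs either to the general category or to exactly one category in a set $\mathcal R$. Job $j$ has $r_j^o$ open positions and $r_j^c$ positions for each $c\in\mathcal R$. Let $\mathcal I^c$ be the set of members of $c$, and let $\mathcal I^o=\mathcal I$. Put
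$$K_j=|\{c\in\mathcal R: r_j^c>0\}|,\qquad Q_j=\sum_{c\in\mathcal R}r_j^c .$$

An *assignment* $\alpha$ gives each individual either $\emptyset$ or a pair $(j,v)$ with $v\in\mathcal R\cup\{o\}$. The pair $(j,v)$ goes to at most $r_j^v$ individuals, all in $\mathcal I^v$. It is *full* if it goes to exactly $r_j^v$. Individuals care only about their jobs.

### 2.2. Overall HR Policy

Individual $i$ has a set $\tau(i)$ of traits from a finite set $\mathcal T$. Job $j$ has a nonnegative integer guarantee $h_j^t$ for each trait $t$. Throughout the paper,
$$\sum_{t\in\mathcal T}h_j^t\le r_j^o\qquad\text{for every } j. \tag{1}$$
Thus a job can honor its guarantees whichever categories the beneficiaries come from.

Given guarantees $k_j=(k_j^t)_{t\in\mathcal T}$ and a set $S\subseteq\mathcal I$, let $n(S;k_j)$ be the largest number of members of $S$ who can each be matched with one of their traits, with at most $k_j^t$ matched with $t$. This is the number of HR-protected positions that $S$ honors.

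A *market* consists of all these data except the preferences.

### 2.3. The Axioms without Compartments

Fix a preference profile and an assignment $\alpha$. Let $S_j$ be the set of individuals hired by $j$, and let $D_j=\{i: j\succ_i\alpha(i)\}$.

Individual $i$ *claims* $(j,v)$ if $i\in D_j\cap\mathcal I^v$, or if $v=o$ and she holds a VR-protected position at $j$. The pair $(i,i')$ is an *inversion* at $j$ if $i$ claims a pair $(j,v)$ held by $i'$ and $\sigma_j(i)>\sigma_j(i')$. The inversion is *excused at $k$* if
$$n\big((S_j\setminus\{i'\})\cup\{i\};k_j\big)<n(S_j;k_j).$$

**Definition 1.** An assignment *satisfies the axioms at $k$* if the following hold for every individual $i$ and job $j$.

1. *Individual rationality:* $\alpha(i)\succeq_i\emptyset$.
2. *Non-wastefulness:* if $i\in D_j\cap\mathcal I^v$, then $(j,v)$ is full.
3. *Maximal accommodation of HR protections:* if $i\in D_j$, then $n(S_j\cup\{i\};k_j)=n(S_j;k_j)$.
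4. *No justified envy:* if $i\in D_j$, then every inversion $(i,i')$ at $j$ is excused at $k$.
5. *Compliance with VR protections:* if $i$ holds a VR-protected position at $j$, then $(j,o)$ is full and every inversion $(i,i')$ at $j$ is excused at $k$.

These are the axioms of Sönmez and Yenmez (2024), with honored positions counted over the whole job. Their fifth axiom has a further clause, that adding $i$ does not raise the count. It holds automatically here because $i\in S_j$. The fifth axiom could be adapted in other ways, but none of the lower bounds uses it.

**Definition 2.** Let $e=(e_j)_{j\in\mathcal J}$ be nonnegative integers. An assignment is *$e$-compliant* if it satisfies the axioms at some integer vector $k$ with
$$h_j^t\le k_j^t\le h_j^t+e_j,\qquad\text{and}\qquad k_j^t=0\ \text{ whenever } h_j^t=0 .$$
A scalar $e$ denotes the same bound at every job. The vector $k$ need not satisfy (1).

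A *mechanism* for a market selects an assignment for each profile. It is *$e$-compliant* if all its outcomes are. It is *strategy-proof* if no individual can ever obtain a preferred outcome by misreporting.

### 2.4. Markets with a Given Seat Matrix

The lower bounds use one trait. I call its holders *women* and everyone else *men*.

A *seat matrix* is a vector $s=(r^o,(r^c)_{c\in\mathcal R},h)$ with $1\le h\le r^o$ and at least one $r^c>0$. Its numbers $K$ and $Q$ are defined as in Section 2.1. A job is *plain* if it has only open positions and no guarantee. An *$s$-market* is a market with one trait in which every job is plain or has seat matrix $s$.

## 3. Existence of Compliant Assignments

**Example 1.** Job $x$ has one open position, one position for category $c$, and an overall guarantee of one position for women. Job $y$ is plain and has one position. In decreasing order of merit, the individuals are:

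- a general-category man $m$ with list $(x,y)$;
- a general-category woman $w$ with list $(x)$;
- a category-$c$ woman $f$ with list $(y,x)$.

The open position at $x$ must go to $m$ or $w$. If it goes to $m$, then $f$ receives $y$, and $x$ rejects $w$ while hiring no woman. If it goes to $w$, then $m$ receives $y$ and $f$ receives the category-$c$ position. The guarantee is then met without $w$, so $m$ has justified envy. No assignment is $0$-compliant. ∎

A chain of displacements can return to a job many times, and a market can contain many such chains. Nevertheless, one extra position per VR-protected category is always enough.

**Theorem 1.**

(a) *In every market satisfying (1), every preference profile admits a $(K_j)_{j\in\mathcal J}$-compliant assignment.*

(b) *For every seat matrix $s$, some $s$-market with a single merit list has a profile with no $(K-1)$-compliant assignment.*

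The bound in part (a) does not depend on the numbers of jobs, positions or traits, or on how the traits overlap.

The proof finds a fractional assignment supported by cutoffs and score bonuses, and then rounds it. Ordinary rounding can move the count of beneficiaries up or down in each category. To make the error one-sided, I adjust the bonuses according to a continuous approximation of the rounded-down counts. This yields the exact constant.

## 4. Worst-Case Optimality of 2SMH-DA

### 4.1. 2SMH-DA with Guarantees in the Open Category

Place each guarantee $h_j^t$ in the open category of job $j$, and give the other categories none. The 2SMH-DA mechanism then runs individual-proposing deferred acceptance with the following choice rule at job $j$.

1. Scan the applicants in decreasing order of merit. Give an open position to each one who increases $n(\cdot\,;h_j)$ for the set chosen so far.
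2. Fill the remaining open positions by merit.
3. Fill each VR-protected category by merit from its remaining applicants.

**Theorem 2.** *In every market satisfying (1), 2SMH-DA with all guarantees in the open category is strategy-proof, runs in polynomial time, and is $(Q_j)_{j\in\mathcal J}$-compliant.*

Strategy-proofness is due to Sönmez and Yenmez (2024). The new assertion is the bound on the excess. The assignments in Theorems 1(a) and 2 also satisfy maximal accommodation at the original guarantees $h$ (Lemma 1).

### 4.2. The Lower Bound from Incentives

The next result allows randomization and uses only a small part of strategy-proofness. A *random mechanism* selects a lottery over assignments for each profile. It is *first-choice strategy-proof* if no individual can raise the probability of receiving her first-choice job by misreporting. Every strategy-proof mechanism has this property.

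**Theorem 3.** *For every seat matrix $s$, there are an $s$-market and a profile $P^*$ with the following properties.*

(a) *A $0$-compliant assignment exists at $P^*$.*

(b) *Take any first-choice strategy-proof random mechanism each of whose possible outcomes, at every profile, is $e$-compliant for some $e$. At $P^*$, with probability one, a job with seat matrix $s$ hires $h+Q$ women and rejects at least $h$ men who list it first and outrank all of these women. This outcome is not $(Q-1)$-compliant.*

*In particular, this market has no strategy-proof $(Q-1)$-compliant mechanism. The market can be chosen either to have three jobs or to have a single merit list.*

To see the idea, suppose that a man and a lower-merit woman compete for the last open position at a job. Whoever loses displaces someone at a second choice. A third individual exposed to these displacements has a stake in the contest, and strategy-proofness limits how her report can affect it.

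The proof starts at a profile where the guarantee forces the woman to win. It then changes one report at a time, always so that reversing the result would reward a lie. At the end, women fill every VR-protected position, and the mechanism must still invoke the guarantee.

### 4.3. The Lower Bound from Computation

An authority that gives up strategy-proofness faces the same threshold for a different reason.

**Theorem 4.** *Fix a seat matrix $s$ and an integer $e$ with $K\le e<Q$. Given an $s$-market and a profile, finding an $e$-compliant assignment is PPAD-complete. This remains true with a single merit list and at most two jobs on each individual's list.*

Tolerating a shortfall does not move either threshold. Suppose that a job may use any guarantee from $h-a$ to $h+b$, where $0\le a<h$. This is $(a+b)$-compliance for the seat matrix with guarantee $h-a$, so the table in Section 1.2 applies with $e=a+b$.

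### 4.4. Related Literature in Matching Theory and Market Design

The model and the counting rule for overlapping traits come from Sönmez and Yenmez (2022, 2024). Aygün and Turhan (2026) keep compartments but let an individual count toward all her traits. They show that stable matchings can then fail to exist if traits overlap without being nested.

It is well known that crossing constraints can destroy stability or make it hard to decide whether stable matchings exist (Biró et al., 2010; Huang, 2010; Chen, Ganian and Hamm, 2020). Example 1 is an instance of this phenomenon. Ehlers et al. (2014) and Kamada and Kojima (2018) prove that strategy-proofness conflicts with forms of stability under other distributional constraints. Those results concern exact compliance. Theorem 3 gives the precise relaxation that strategy-proofness requires here, and Theorem 1 shows that it can be arbitrarily larger than the relaxation that existence requires.

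The method of rounding a fractional stable outcome follows Nguyen and Vohra (2018, 2019), whose second paper treats proportionality constraints. Csáji (2025) and Cembrano, Moraga and Verdugo (2025) obtain further near-feasibility results. My proof also uses cutoffs as in Azevedo and Leshno (2016) and flow rounding as in Budish et al. (2013). It adds the one-sided rounding that attains the optimal constant while keeping all vertical quotas exact.

The closest work to Theorem 4 is Csáji (2026). He proves PPAD-completeness for several integral stable matching problems, and PPAD-hardness of near-feasible matching with couples for every fixed additive allowance. Like his reductions, mine starts from the Pure-Circuit problem of Deligkas et al. (2022) and encodes a value by whether a group of individuals receive their first choices. The reduction here works with one merit list, and it proves hardness up to exactly the excess at which a polynomial-time algorithm becomes available.

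## 5. Conclusion

Provided that the guarantees fit within the open category, the mandates for overall horizontal reservations can be reconciled with an excess of one position per VR-protected category. In the worst case, a strategy-proof mechanism needs one per VR-protected position. So does a polynomial-time algorithm, unless PPAD is tractable. The 2SMH-DA mechanism attains this second bound by treating the guarantee as a compartment of the open category.

These results give a formal reason for the Court's advice to fix compartments in advance. They are worst-case statements, and they do not measure the excess at typical preference profiles.

## Appendix A. Additional Terminology and Auxiliary Results

### A.1. Certifying Compliance with Bonuses

Fix a job $j$. Let $\mathcal T_j=\{t:h_j^t>0\}$ and $\tau_j(i)=(\tau(i)\cap\mathcal T_j)\cup\{0\}$, where $0$ is a null trait. *Bonuses* are numbers $p_j^t\in[0,N]$ for $t\in\mathcal T_j$, together with $p_j^0=0$. The bonus of individual $i$ is
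$$b_j(i)=\max_{t\in\tau_j(i)}p_j^t .$$
A *labeling* gives each $i\in S_j$ a label $t\in\tau_j(i)$ with $p_j^t=b_j(i)$. Let $L_j^t$ be the number of individuals with label $t$.

**Lemma 1.** *Suppose that an assignment has bonuses and a labeling at $j$ such that*

- (C1) *$L_j^t\ge h_j^t$ for every $t\in\mathcal T_j$ with $p_j^t<N$;*
- (C2) *$b_j(i)<N$ for every $i\in D_j$;*
- (C3) *$b_j(i')>b_j(i)$ for every inversion $(i,i')$ at $j$.*

*Set $k_j^t=\max\{h_j^t,L_j^t\}$ if $t\in\mathcal T_j$ and $p_j^t>0$, and $k_j^t=h_j^t$ otherwise. Then every inversion at $j$ is excused at $k$. Moreover, maximal accommodation holds at $j$ for both $k_j$ and $h_j$.*

*Proof.* For $\theta\in(0,N]$, let $T=\{t\in\mathcal T_j:p_j^t\ge\theta\}$ and $A=\{i:b_j(i)\ge\theta\}$. Only members of $A$ have traits in $T$. Hence every set $S$ satisfies
$$n(S;k_j)\le |S\cap A|+\sum_{t\in\mathcal T_j\setminus T}k_j^t. \tag{2}$$
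The members of $S_j\cap A$ have labels in $T$, and $L_j^t\le k_j^t$ for $t\in T$. The members of $S_j\setminus A$ have labels outside $T$, and (C1) gives $L_j^t\ge k_j^t$ for $t\in\mathcal T_j\setminus T$. Matching individuals with their labels therefore gives equality in (2) for $S=S_j$.

Given an inversion $(i,i')$, take $\theta=b_j(i')$. By (C3), $\theta>0$, $i'\in A$ and $i\notin A$. Removing $i'$ from $S_j$ and adding $i$ lowers the right side of (2) by one. The inversion is therefore excused.

Given $i\in D_j$, take $\theta=N$, and use either $k_j$ or $h_j$ as the guarantees. By (C2), adding $i$ to $S_j$ does not change the largest number of individuals who can be matched with traits in $T$. The set $S_j\cap A$ attains that number, while $S_j\setminus A$ fills all other guarantees. So adding $i$ does not increase $n$. ∎

### A.2. Markets with One Trait

In this subsection, fix an $s$-market, a profile, and an assignment that satisfies axioms 1–4 at $k$. Assume that $k_j=0$ at plain jobs and $k_j\ge h$ at the other jobs. Let $W_j$ be the number of women hired by $j$.

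The *applicants* of $j$ are the members of $S_j\cup D_j$. By individual rationality, they are the individuals who list $j$ and are not hired by a job they list earlier.

**Lemma 2.**

(a) *If $i\in D_j\cap\mathcal I^v$, then $(j,v)$ is full. If $i$ also outranks a holder of $(j,v)$, then that holder is a woman, $i$ is a man, and $W_j\le k_j$.*

(b) *If $D_j$ contains a woman, then $W_j\ge k_j$.*

(c) *A plain job hires its highest-merit applicants up to its capacity.*

*Proof.* Here $n(S_j;k_j)=\min\{W_j,k_j\}$. An exchange lowers this number only if a man replaces a woman and $W_j\le k_j$. Adding a woman raises it if $W_j<k_j$. Parts (a) and (b) now follow from axioms 2–4. When $k_j=0$, no inversion is excused, which gives (c). ∎

A job $x$ with seat matrix $s$ *hosts a contest* if the following holds. Among the individuals who list $x$, the $r^o$ with highest merit are general-category men, the next $h$ are general-category women, and all these *contestants* list $x$ first.

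Let $m$ be the contestant in place $r^o-h+1$, who is a man. Let $w$ be the last contestant, who is a woman. Say that $w$ *wins* if $x$ hires her, and *loses* otherwise.

**Lemma 3.** *Suppose that $x$ hosts a contest.*

(a) *If $w$ wins, then $x$ hires all $h$ female contestants and rejects at least $h$ male contestants, including $m$. Moreover, $W_x\le k_x$.*

(b) *If $w$ loses, then contestants fill all open positions, $x$ hires $m$ and every contestant above him, and $x$ hires a woman who is not a contestant.*

*Proof.* Contestants can hold only open positions. By Lemma 2(a), the hired contestants of each sex are the highest-ranked contestants of that sex.

If $w$ wins, all $h$ female contestants are therefore hired. At most $r^o-h$ male contestants are hired, so $m$ is not. Since $m$ outranks $w$, Lemma 2(a) gives $W_x\le k_x$.

If $w$ loses, Lemma 2(a) shows that the open positions are filled by individuals who outrank her. These are contestants, and at most $h-1$ are women. So at least $r^o-h+1$ are men. Finally, $W_x\ge h$ by Lemma 2(b), so some woman hired by $x$ is not a contestant. ∎

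## Appendix B. Proofs of Theorems 1–4

### B.1. Proof of Theorem 1(a)

Call $(j,v)$ *active* if $r_j^v>0$. The *options* of individual $i$ are the active pairs $(j,v)$ such that she lists $j$ and belongs to $\mathcal I^v$. Order them by her preference, with the open category first within each job. Write $[u]_0^c=\min\{c,\max\{0,u\}\}$.

**Step 1: A fixed point.** The variables are:

- a cutoff $\gamma_j^v\in[0,2N]$ for each active pair;
- a bonus $p_j^t\in[0,N]$ for each $j$ and $t\in\mathcal T_j$;
- a share $\xi_{ijvt}\in[0,1]$ for each $i$, each option $(j,v)$ of $i$, and each $t\in\tau_j(i)$.

The *access* of $i$ to an option is
$$a_{ijv}=[\sigma_j(i)+b_j(i)-\gamma_j^v]_0^1 .$$
Her *demand* $d_{ijv}$ is the smaller of $a_{ijv}$ and one minus her total demand for earlier options. The remainder of her unit of demand goes to $\emptyset$. Put $X_j^{vt}=\sum_i\xi_{ijvt}$ and $X_j^v=\sum_{t\in\mathcal T_j\cup\{0\}}X_j^{vt}$.

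Let $M$ be the number of triples $(j,v,t)$ with $(j,v)$ active and $t\in\mathcal T_j$. Let $\varepsilon=1/(M+2)$, and define
$$\psi(u)=\sum_{\ell=1}^N\Big[1+\frac{u-\ell}{\varepsilon}\Big]_0^1\qquad(0\le u\le N).$$
Then $\lfloor u\rfloor\le\psi(u)\le\lceil u\rceil$, and $\psi(u)=\lfloor u\rfloor$ unless $\lceil u\rceil-u<\varepsilon$. Put $G_j^t=\sum_v\psi(X_j^{vt})$. The sum is over the active categories of $j$, so it has at most $K_j+1$ terms.

Consider the map
$$\begin{aligned}
\gamma_j^v&\mapsto[\gamma_j^v+X_j^v-r_j^v]_0^{2N},\\
p_j^t&\mapsto[p_j^t+h_j^t-\tfrac12-G_j^t]_0^N,\\
\xi_{ijvt}&\mapsto\max\{0,\ \xi_{ijvt}+p_j^t-\lambda_{ijv}\}.
\end{aligned}$$
To define $\lambda_{ijv}$, sort the numbers $\xi_{ijvt}+p_j^t$, $t\in\tau_j(i)$, as $u_1\ge u_2\ge\cdots$, and set
$$\lambda_{ijv}=\max_{\ell\ge1}\frac{u_1+\dots+u_\ell-d_{ijv}}{\ell}.$$
The new shares of $i$ in $(j,v)$ then sum to $\max\{0,\max_\ell(u_1+\dots+u_\ell-\ell\lambda_{ijv})\}=d_{ijv}$. The map thus sends the box of variables continuously into itself. By Brouwer's theorem it has a fixed point, which I now fix.

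**Step 2: Properties of the fixed point.**

(P1) *$\sum_t\xi_{ijvt}=d_{ijv}$, and $\xi_{ijvt}>0$ implies $p_j^t=b_j(i)$.* The first part was just shown. For the second, a positive share forces $p_j^t=\lambda_{ijv}$, and a zero share forces $p_j^t\le\lambda_{ijv}$.

(P2) *$X_j^v\le r_j^v$, with equality if $\gamma_j^v>0$.* If $X_j^v>r_j^v$, then $\gamma_j^v=2N$. All access to $(j,v)$ is then zero, so $X_j^v=0$, a contradiction. If $X_j^v<r_j^v$, then $\gamma_j^v=0$.

(P3) *$G_j^t\ge h_j^t-\frac12$ if $p_j^t<N$, and $G_j^t\le h_j^t-\frac12$ if $p_j^t>0$.* This is immediate from the map.

(P4) *If $i$ lists $j$ and $b_j(i)=N$, then $(j,o)$ is active and $a_{ijo}=1$.* Some trait has a positive bonus at $j$, so $(j,o)$ is active by (1). For each trait with a positive bonus, (P3) gives $\lfloor X_j^{ot}\rfloor\le G_j^t<h_j^t$, and hence $X_j^{ot}<h_j^t$. By (1), these traits account for less than $r_j^o$ of the shares in $(j,o)$. If $\gamma_j^o>0$, then (P1) and (P2) show that someone with bonus zero has positive access to $(j,o)$. Thus $\gamma_j^o<N$ in every case, and $a_{ijo}=1$.

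**Step 3: Rounding.** Form a network in which each individual supplies one unit. Individual $i$ has an arc to a node $(j,v,t)$ if $\xi_{ijvt}>0$, and an arc to the sink if her demand for $\emptyset$ is positive. An arc from $(j,v,t)$ to a node $(j,v)$ carries a flow $Z_j^{vt}$ between $\lfloor X_j^{vt}\rfloor$ and $\lceil X_j^{vt}\rceil$. An arc from $(j,v)$ to the sink carries a flow between $\lfloor X_j^v\rfloor$ and $\lceil X_j^v\rceil$.

The fixed point is a feasible flow. Among feasible flows, minimize the sum of $\lceil X_j^{vt}\rceil-Z_j^{vt}$ over the triples with $t\in\mathcal T_j$ and $\lceil X_j^{vt}\rceil-X_j^{vt}<\varepsilon$. The fixed point has value at most $M\varepsilon<1$. Since the bounds are integers, some optimal flow is integral. Its value is a nonnegative integer, so it is zero. By the properties of $\psi$, this flow satisfies
$$\psi(X_j^{vt})\le Z_j^{vt}\le\psi(X_j^{vt})+1\qquad(t\in\mathcal T_j). \tag{3}$$

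If the unit of $i$ passes through $(j,v,t)$, assign her to $(j,v)$ with label $t$. Otherwise assign her $\emptyset$. By (P1) and (P2), this is an individually rational assignment with a valid labeling, and every pair with a positive cutoff is full.

**Step 4: The axioms.** Inactive pairs are full and have no holders. Suppose that $i$ claims an active pair $(j,v)$. Then $(j,v)$ is one of her options, and she has positive demand for a later option or for $\emptyset$. Hence $a_{ijv}<1$, that is,
$$\gamma_j^v>\sigma_j(i)+b_j(i)-1\ge0 .$$
So $(j,v)$ is full. Every holder $i'$ of $(j,v)$ has positive access, and therefore
$$\sigma_j(i')+b_j(i')>\gamma_j^v>\sigma_j(i)+b_j(i)-1 .$$
Merit values are integers, so (C3) follows.

A member of $D_j$ lists $j$ and claims $(j,o)$, so (P4) gives (C2). Summing (3) over $v$ gives
$$G_j^t\le L_j^t\le G_j^t+K_j+1 .$$
Since $L_j^t$ is an integer, (P3) gives (C1). It also gives $L_j^t\le h_j^t+K_j$ whenever $p_j^t>0$. Lemma 1 completes the proof. ∎

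### B.2. Proof of Theorem 1(b)

Let $c_1,\dots,c_K$ be the categories with $r^c>0$. Job $x$ has seat matrix $s$ and hosts a contest. Jobs $y_1,\dots,y_K$ are plain, with one position each.

Category $c_\ell$ consists of a woman $f_\ell$, a man $g_\ell$, and $r^{c_\ell}-1$ further men called *fillers*. The merit list starts with the contestants, continues with the fillers, and ends with $f_1,g_1,\dots,f_K,g_K$.

The *mobile* men are $m$, the contestants above him, and $g_1,\dots,g_K$. They have the list $(x,y_1,\dots,y_K)$. Woman $f_\ell$ has the list $(y_\ell,x)$. Everyone else lists only $x$. Take any assignment as in Section A.2.

Suppose that $w$ loses. By Lemma 3(b), $x$ hires all mobile contestants. If $x$ also hires $g_1,\dots,g_{\ell-1}$, then $f_\ell$ is the best applicant of $y_\ell$ and is hired there. Category $c_\ell$ then has only $r^{c_\ell}$ applicants at $x$, so $x$ hires $g_\ell$. By induction, $x$ hires no $f_\ell$, contrary to Lemma 3(b). Hence $w$ wins.

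If $f_\ell$ is an applicant of $x$, she is hired there by Lemma 2(a), because only $r^{c_\ell}-1$ members of her category outrank her. Suppose that some $f_\ell$ is hired by $y_\ell$, and take the least such $\ell$. Then $x$ hires $f_1,\dots,f_{\ell-1}$.

Let $a$ be the number of men among $g_1,\dots,g_{\ell-1}$ whom $x$ hires. If $x$ hires one of them, it also hires the fillers of his category $c$, by Lemma 2(a). It then hires all $r^c+1$ members of $c$, one of whom holds an open position. So at most $r^o-h-a$ open positions go to male contestants, and at least $a+1$ mobile contestants are rejected.

In all, $x$ rejects at least $(a+1)+(\ell-1-a)=\ell$ mobile men who outrank $f_\ell$. At most $\ell-1$ of them are hired by $y_1,\dots,y_{\ell-1}$. One is therefore an applicant of $y_\ell$, contrary to Lemma 2(c).

Thus $x$ hires every $f_\ell$. Lemma 3(a) gives $k_x\ge W_x=h+K$, so no assignment is $(K-1)$-compliant. ∎

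### B.3. Proof of Theorem 2

Deferred acceptance makes at most $N|\mathcal J|$ applications, and $n$ is computed by bipartite matching. The running time is therefore polynomial.

Theorem 3 of Sönmez and Yenmez (2024) shows that 2SMH-DA is strategy-proof and satisfies their compartmentalized axioms. With all guarantees in the open category, those axioms say the following. The outcome is individually rational, every claimed pair is full, and every inversion concerns an open position. Moreover, fix $j$, let $O$ be the set of holders of $(j,o)$, and let $E$ be the set of its claimants. Writing $n(\cdot)$ for $n(\cdot\,;h_j)$, for all $i\in E$ and $i'\in O$,
$$n(O\cup\{i\})=n(O), \tag{4}$$
$$\sigma_j(i)>\sigma_j(i')\ \Longrightarrow\ n\big((O\setminus\{i'\})\cup\{i\}\big)<n(O). \tag{5}$$

It remains to construct bonuses and labels for Lemma 1. Fix a maximum matching of $O$ with traits under $h_j$. Let $U$ be the set of unmatched members of $O$.

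Say that $i\in E\cup U$ *reaches* $t$ if there is a sequence of distinct traits in $\mathcal T_j$, ending at $t$, such that $i$ has the first trait and each later trait is held by someone matched with its predecessor. Shifting individuals along this sequence matches $i$, adds one to the number matched with $t$, and leaves the other numbers unchanged.

Set $p_j^t=0$ if a member of $U$ reaches $t$. Otherwise set
$$p_j^t=N-\max\{\sigma_j(i): i\in E\text{ reaches }t\},\qquad\text{with }\max\emptyset=0 .$$

If someone matched with $t$ also has $t'\in\mathcal T_j$, then whoever reaches $t$ reaches $t'$, so $p_j^{t'}\le p_j^t$. Each matched individual can therefore be labeled with her matched trait. Members of $U$ have bonus zero and receive label $0$. Give the holders of VR-protected positions any valid labels. Then $L_j^t\le h_j^t+Q_j$ for every $t\in\mathcal T_j$.

*Condition (C1).* If fewer than $h_j^t$ individuals are matched with $t$, then nobody reaches $t$, by maximality of the matching and (4). Hence $p_j^t=N$.

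*Condition (C2).* Every $i\in E$ reaches each of her traits in $\mathcal T_j$, so $b_j(i)\le N-\sigma_j(i)<N$. Also, $D_j\subseteq E$.

*Condition (C3).* Let $(i,i')$ be an inversion, so $i\in E$ and $i'\in O$. By (5), $n(O\setminus\{i'\})<n(O)$. Thus $i'$ is matched, say with $t$. Anyone who reaches $t$ can replace $i'$ without shrinking the matching. It follows that no member of $U$ reaches $t$ and, by (5), that every member of $E$ who reaches $t$ has lower merit than $i'$. Therefore
$$b_j(i')=p_j^t>N-\sigma_j(i')>N-\sigma_j(i)\ge b_j(i).$$

Lemma 1 completes the proof. ∎

### B.4. Proof of Theorem 3

In both markets below, job $x$ has seat matrix $s$ and hosts a contest at every profile considered. All other jobs are plain, with one position each. The only members of VR-protected categories are women $f_1,\dots,f_Q$, with $r^c$ of them in category $c$. By non-wastefulness, $x$ hires each of them who is its applicant.

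Fix a mechanism as in part (b). Let $\pi(P)$ be the probability that $w$ wins at profile $P$. Suppose that $P'$ arises from $P$ by changing one individual's list. Two kinds of change will be used.

- **Type A.** At both profiles, she receives the first job on her old list exactly when $w$ loses.
- **Type B.** At both profiles, she receives the first job on her new list exactly when $w$ wins.

For type A, her incentive constraint at $P$ gives $1-\pi(P)\ge1-\pi(P')$. For type B, her constraint at $P'$ gives $\pi(P')\ge\pi(P)$. So neither kind of change lowers $\pi$.

**The market with three jobs.** The plain jobs are $y$ and $z$. Contestant $m$ lists $(x,y)$, contestant $w$ lists $(x,z)$, and the other contestants list only $x$. Add one general-category man, denoted $f_{Q+1}$. The relevant merit orders, from best to worst, are
$$y:\ m,f_1,f_2,\dots,f_{Q+1},\qquad\qquad z:\ w,f_{Q+1},f_Q,\dots,f_1 .$$

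Initially every $f_\ell$ lists only $y$. By Lemma 3(b), $\pi=1$. For $\ell=1,\dots,Q+1$ in turn, change the list of $f_\ell$ twice:
$$(y)\ \longrightarrow\ (y,z,x)\ \longrightarrow\ (z,x).$$

During these two changes, $m$ is the only individual who lists $y$ and outranks $f_\ell$ there. Likewise, $w$ is the only one who lists $z$ and outranks $f_\ell$ there. By Lemma 3, $x$ hires exactly one of $m$ and $w$.

With either of the first two lists, $f_\ell$ therefore receives $y$ exactly when $w$ loses. With either of the last two, $f_\ell$ receives $z$ exactly when $w$ wins. The changes are thus of types A and B, respectively.

Let $P^*$ be the last profile. Then $\pi(P^*)=1$. At $P^*$, none of $f_1,\dots,f_Q$ receives $z$, so $x$ hires them all.

**The market with a single merit list.** The plain jobs are $y_\ell$ and $z_\ell$ for $\ell=1,\dots,Q$. Add general-category men $g_1,\dots,g_Q$. The merit list has the contestants first, then the men $g_\ell$, then the women $f_\ell$. Woman $f_\ell$ lists $(z_\ell,x)$ throughout.

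Initially the contestants list only $x$, and $g_\ell$ lists only $y_\ell$. Each $f_\ell$ receives $z_\ell$, so $\pi=1$ by Lemma 3(b). For $\ell=1,\dots,Q$ in turn, make four changes:

1. $m$ changes to $(x,y_\ell)$, which is of type A.
2. $w$ changes to $(x,z_\ell)$, which is of type B.
3. $g_\ell$ changes to $(y_\ell,z_\ell)$, which is of type A.
4. $g_\ell$ changes to $(z_\ell)$, which is of type B.

The first two classifications follow from Lemma 3. The last two follow as before, because $g_\ell$ can be displaced only by $m$ at $y_\ell$ and only by $w$ at $z_\ell$.

Let $P^*$ be the last profile. Again $\pi(P^*)=1$. No $f_\ell$ receives $z_\ell$ at $P^*$, so $x$ hires them all.

**Completing the proof.** In both markets, Lemma 3(a) applies at $P^*$ with probability one. Job $x$ hires $h+Q$ women, rejects at least $h$ male contestants, and requires $k_x\ge h+Q$. This proves (b).

For (a), put $a=\max\{h-Q,0\}$, which is less than $h$. Give the VR-protected positions to $f_1,\dots,f_Q$. Give the open positions at $x$ to the best $a$ female contestants and the best $r^o-a$ male contestants. Then $m$ is hired and $w$ is not. Give each job $z$ or $z_\ell$ to the best individual who lists it, and leave each job $y$ or $y_\ell$ empty.

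This assignment is individually rational at $P^*$, every claimed pair is full, and $W_x=\max\{h,Q\}\ge h$. Inversions occur only if $a>0$, and only between a rejected male contestant and a hired female contestant. In that case $W_x=h$, so they are excused at $h$. The assignment is $0$-compliant. ∎

### B.5. Proof of Theorem 4

**Membership.** Etessami and Yannakakis (2010) prove that Linear-FIXP equals PPAD. In particular, finding an exact rational fixed point of a self-map of a box is in PPAD when the map is given by a circuit using rational constants, addition, subtraction, maximum, minimum, and multiplication by rational constants.

The map in Section B.1 has such a circuit of polynomial size, since sorting can be done with maximum and minimum gates. Step 3 is a minimum-cost flow computation. The resulting assignment is $K$-compliant, and hence $e$-compliant.

**The source problem.** A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$, subject to the following rules.

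- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022). I construct an $s$-market and a profile in which every $e$-compliant assignment yields a solution. The claims below refer to an arbitrary such assignment.

Call an individual *away* if she does not receive her first choice. A set of $Q$ men has *value* $1$ if all are away, $0$ if none is, and $\bot$ otherwise.

**Gate jobs.** Each gate has a plain job with $2Q$ positions. It is the first choice of $2Q$ general-category men, its *residents*. Split them by merit into an upper and a lower half. For a NOR gate, the upper half represents the output. For a PURIFY gate, the two halves represent the two outputs. Each node receives the value of the set that represents it.

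**Readers.** A *reader* is attached to a set $B$ of $Q$ men who have no second choice yet. It has the following new parts:

- a plain job $y$ with $Q$ positions, which becomes the second choice of the men in $B$;
- a job $x$ with seat matrix $s$, together with its contestants;
- $Q$ women, $r^c$ from each category $c$, with list $(y,x)$;
- a set $B'$ of $Q$ men, $r^c$ from each category $c$, with first choice $x$.

The men in $B$ outrank the $Q$ women, who outrank the men in $B'$. The contestants outrank all three groups.

**Claim.** *If $B$ has value $0$, then $B'$ has value $0$ and $w$ wins. If $B$ has value $1$, then $B'$ has value $1$ and $w$ loses.*

Suppose that $B$ has value $0$. Then $y$ hires the $Q$ women. Each category $c$ has exactly $r^c$ applicants at $x$, so $x$ hires all of $B'$. By Lemma 3(b), $w$ wins.

Suppose that $B$ has value $1$. Then $B$ fills $y$, and the $Q$ women are applicants of $x$. Each is outranked by fewer than $r^c$ applicants of her category $c$, so $x$ hires them all by Lemma 2(a). If $w$ won, Lemma 3(a) would give
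$$h+Q=W_x\le k_x\le h+e,$$
contrary to $e<Q$. So $w$ loses, and contestants fill the open positions. The $Q$ women then fill the VR-protected positions, and all of $B'$ is away. This proves the claim.

**Wiring.** Give each node a chain of readers. The first is attached to the set representing the node. Each later reader is attached to the set $B'$ of its predecessor. By the claim and Lemma 3, if the node has value $0$, then in each of its readers $m$ is away and $w$ is not. If the node has value $1$, then $w$ is away and $m$ is not.

A NOR gate uses $Q$ readers of each input, and the contestant $m$ of each lists the gate's job second. A PURIFY gate uses $2Q$ readers of its input, and the contestant $w$ of each lists the gate's job second. Make the chains just long enough that no reader is used twice. There are $2Q$ readers per gate, so the construction has polynomial size. Nobody lists more than two jobs.

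One merit list gives all the required comparisons. Put all male contestants first, then all female contestants, then all residents. Finish with the remaining individuals of each chain, reader by reader, with each reader's women before its set $B'$.

**Correctness.** Exactly $2Q$ contestants list a given gate's job. Suppose that $a$ of them are away. By Lemma 2(c), the residents who are away are precisely the lowest $a$. The upper half therefore has value $0$ if $a\le Q$, and the lower half has value $1$ if $a\ge Q$. Both halves have value $0$ if $a=0$, and both have value $1$ if $a=2Q$.

At a NOR gate, two inputs equal to $0$ give $a=2Q$, so the output is $1$. An input equal to $1$ gives $a\le Q$, so the output is $0$.

At a PURIFY gate, at least one output is in $\{0,1\}$, because $a\le Q$ or $a\ge Q$. Input $0$ gives $a=0$ and input $1$ gives $a=2Q$, so in these cases both outputs equal the input.

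The node values thus solve the Pure-Circuit instance. ∎
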